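# How much of the unseen can be estimated from many populations?

Claude

*Autonomous unpublished manuscript*

## Abstract

What can samples from $m$ populations reveal about elements that they rarely or never contain? For one population, a good estimator effectively enlarges the sample by a logarithmic factor. We determine how much of this gain survives as $m$ grows. Learning the joint frequency distribution of $m$ populations over $k$ elements, to earthmover error $\varepsilon$, takes

$$\Theta\!\left(\frac{k}{\varepsilon^2\log(e+\varepsilon k^{1/m})}\right)$$

samples per population. This holds with absolute constants for all $m$, all $k\ge2$ and all $\varepsilon$ below an absolute constant. The estimator runs in nearly linear time, and the lower bound allows the samples to be allocated adaptively. In contrast, every bounded counting statistic of a future sample can be predicted up to an extrapolation factor $t$ of order $\log N$, where $N$ is the total sample size, whatever the value of $m$. The worst-case error of this prediction changes from $N^{-\Theta(1/t)}$ to $\Theta(t/\log N)$ when $m$ is of order $(\log N)/t$.

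## 1 Introduction

A sample says more about a distribution than its empirical frequencies suggest. A naturalist who knows how many species she has caught once, twice and so on can predict how many new species a much longer expedition will find. With $n$ specimens, such predictions stay accurate for about $n\log n$ further catches. Similarly, the unlabeled list of frequencies of $k$ species can be recovered from about $k/\log k$ specimens, although most species have then never been caught.

Many data sets combine several populations. A sequencing study, for example, draws genomes from several ancestries. Its designers want to know how many variants are still to be found, how many of these are private to one ancestry, and how the frequencies in different ancestries are related. All of this is encoded in the *histogram*, or joint frequency distribution, of the populations.

Raghunathan, Valiant and Zou (2017) formalized this setting. They proved that one statistic, the number of new elements, can be extrapolated by a logarithmic factor regardless of the number $m$ of populations. For other statistics they proposed to estimate the whole histogram. The usual linear program for this task grows exponentially with $m$, so they used a black-box optimization, which did well in experiments but came with no guarantee.

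This leaves two basic questions. How many samples, and how much computation, does the histogram require? And which statistics share the independence of $m$ that holds for the number of new elements?

**Our contributions.** We give minimax answers to both.

1. We find the minimax earthmover error of the histogram, up to absolute constants, for every number of populations, domain size and common sample size (Theorem 5.1). At fixed accuracy, the saving over the empirical histogram is a factor of order $1+(\log k)/m$. So $o(k)$ samples per population suffice if and only if $m=o(\log k)$. The optimal estimator is explicit, solves no optimization problem and does not need to know $k$. Adaptive allocation of the sampling budget cannot improve on it by more than a constant factor.

2. We give a linear predictor for every statistic that sums a bounded function of each element's past and future counts (Theorem 4.1). Its normalized error is $O(t/\log N)$ for every $m$. This order is optimal when $m\ge C(\log N)/t$. When $m\le c(\log N)/t$, the error is exponentially smaller.

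Both lower bounds come from one construction, which uses an error-correcting code to hide information across the populations.

## 2 Related works

The prediction of unseen species goes back to Fisher et al. (1943), Good and Toulmin (1956) and Efron and Thisted (1976). Orlitsky et al. (2016) and Valiant and Valiant (2016) reached the optimal logarithmic extrapolation factor. Polyanskiy and Wu (2019) found the optimal exponent of the error by complex-analytic methods, and Han et al. (2026) attained it by maximum likelihood. Hao and Li (2020b) treated elements of a prescribed minimum multiplicity. These results concern one population. For several populations, besides Raghunathan et al. (2017), there are the linear programming bounds of Gravel (2014) and the Bayesian two-population method of Shen et al. (2024).

Valiant and Valiant (2011, 2017) showed that order $k/\log k$ samples recover the histogram of one or two distributions to constant accuracy. For one distribution, Han et al. (2018) obtained the minimax rate $\sqrt{k/(n\log n)}$ for $k$ above roughly $n^{1/3}$; see also Ma and Yang (2025). For a fixed number of distributions, Charikar et al. (2019) studied profile maximum likelihood, and Hao and Li (2020a) estimated additive Lipschitz properties from sublinear samples. We know of no earlier result that determines the dependence on $m$.

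Several of our tools are borrowed. Localizing elements with half of the sample follows Han et al. (2018) and Hao and Orlitsky (2019). Our rounding kernel is the one of Bohman (1960), and we use it as band-limited kernels are used in Wasserstein deconvolution (Dedecker and Michel, 2013). Lower bounds from two nearly indistinguishable Poisson mixtures are standard (Valiant and Valiant, 2011; Wu and Yang, 2019). Hiding a bit in a coset of a code comes from the wiretap channel (Ozarow and Wyner, 1984).

## 3 Definitions and examples

Let $D_1,\dots,D_m$ be distributions on a countable domain. We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm. Squares and square roots of vectors are taken coordinatewise, and $\mathrm{Poi}(\lambda)$ has independent coordinates when $\lambda$ is a vector. The coefficient of $\lambda^h$ in $f$ is $[\lambda^h]f$. Logarithms are natural and $0\in\mathbb N$. The letters $c,C$ denote positive absolute constants that may change from line to line.

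For prediction we use the standard Poisson model. Given sample sizes $n_j\ge0$ and extrapolation factors $t_j\ge0$, put $\lambda_{xj}=n_jD_j(x)$. Element $x$ appears $X_{xj}\sim\mathrm{Poi}(\lambda_{xj})$ times in the observed sample from population $j$, and $Y_{xj}\sim\mathrm{Poi}(t_j\lambda_{xj})$ times in the future sample. All counts are independent. An estimator is *linear* if it equals $\sum_xK(X_x)$ with $K(0)=0$.

**Definition 3.1 (Counting statistic).** A counting statistic is $U_g=\sum_x g(X_x,Y_x)$, where $g:\mathbb N^m\times\mathbb N^m\to[-1,1]$ and $g(0,0)=0$. Its worst-case normalized prediction error is

$$\mathcal E(m,N,t)=\sup_{(n_j),(t_j),g}\ \inf_{\hat U}\ \sup_{D_1,\dots,D_m}\frac{\big(\mathbb E(\hat U-U_g)^2\big)^{1/2}}{tN}.$$

Here $\sum_jn_j=N$, all $t_j\le t$, and $\hat U$ depends only on the observed counts.

**Example 3.2.** The number of new elements corresponds to $g=\mathbf 1\{X=0,\,Y\ne0\}$. Other choices count the new elements that will be seen at least twice, those that will be seen in exactly one population, or those that will be seen more often in cases than in controls.

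**Definition 3.3 (Histogram and earthmover distance; Raghunathan et al., 2017).** The histogram $H$ is the multiset of nonzero vectors $(D_1(x),\dots,D_m(x))$, viewed as a measure. Let $W(H,H')$ be the least cost of transporting $H$ to $H'$, where moving a unit from $\alpha$ to $\alpha'$ costs $|\alpha-\alpha'|$ and the origin is an unlimited source and sink. The earthmover distance is $d_W=W/(2m)$. It is at most $1$ between any two histograms.

**Example 3.4.** Let two populations each be uniform on $k/2$ elements. If their supports coincide, the histogram has $k/2$ points at $(2/k,2/k)$. If the supports are disjoint, it has $k/2$ points at each of $(2/k,0)$ and $(0,2/k)$. These histograms are at distance $1/2$, although neither population alone can tell them apart.

Let $R(m,k,n)$ be the minimax value of $\mathbb E\,d_W(\hat H,H)$ over distributions on a common domain of size $k$, given exactly $n$ samples from each population. Let $R_{\rm ad}(m,k,n)\le R(m,k,n)$ be the same quantity when the algorithm draws at most $mn$ samples in total and chooses the population of each draw after seeing the earlier draws.

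## 4 A linear estimator for every counting statistic

**The estimator.** Put $T=1+t$ and fix an integer $p\ge1$. Regard a count vector $X$ as $|X|$ tokens labeled by populations, and select $\ell$ of them at random. Independently assign each selected token of population $j$ to the past with probability $1/T$, assign it to the future with probability $t_j/T$, and discard it otherwise. Let $g_\ell(X)$ be the expected value of $g$ on the resulting pair of count vectors.

We combine these averages with weights that depend only on $|X|$. Define

$$S(v)=\left(\frac{\sin\sqrt{3v/p}}{\sqrt{3v/p}}\right)^{2p},\qquad \frac{e^{-v}}{S(v)}=\sum_{i\ge0}a_iv^i .$$

For $0\le\ell\le p$, and with $v=T\rho$, let

$$f_\ell(\rho)=S(v)\,\frac{v^\ell}{\ell!}\sum_{i\le p-\ell}a_iv^i,\qquad K_\ell(h)=h!\,[\rho^h]\,e^\rho f_\ell(\rho).$$

The estimator is $\sum_xK(X_x)$, where

$$K(X)=\sum_{\ell=1}^{\min(p,|X|)}K_\ell(|X|)\,g_\ell(X).\tag{1}$$

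**Performance guarantee.** This estimator gives the first bound below. The second comes from another linear estimator, constructed in Appendix B.

**Theorem 4.1.**

(a) *For all $m\ge1$, $N\ge2$ and $t\ge1$, linear estimators achieve*

$$\mathcal E(m,N,t)\le \min\left\{\frac{Ct}{\log N},\ C^mN^{-1/(128t)}\right\}.$$

(b) *There is an absolute constant $t_0$ such that, if $t_0\le t\le\log N$ and $m\ge C(\log N)/t$, then $\mathcal E(m,N,t)\ge ct/\log N$.*

**Remark 4.2 (any number of populations).** Whenever $t=o(\log N)$, every counting statistic can be predicted with vanishing normalized error. There is no condition on $m$ or on the domain size.

**Remark 4.3 (two regimes).** If $m\le c(\log N)/t$, part (a) gives $\mathcal E\le N^{-1/(256t)}$. This has the right form. For $t$ above a constant, Orlitsky et al. (2016) prove a lower bound of order $N^{-C/t}$ already for the number of new elements in one population. So increasing $m$ by a constant factor around $(\log N)/t$ changes the error from exponentially small in $(\log N)/t$ to the reciprocal of that quantity.

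*Outline of the proof.* Let $F(\lambda)=\mathbb E\,g(X,Y)$ for an element with $X\sim\mathrm{Poi}(\lambda)$. We need a bounded $K$ whose mean is close to $F$. The next two lemmas supply one, each with $K(0)=0$.

**Lemma 4.4 (Many populations).** *The function (1) satisfies $|K|\le3e^{4pT}$ and $|\mathbb EK(X)-F(\lambda)|\le 3T|\lambda|/p$.*

**Lemma 4.5 (Few populations).** *For every $L>0$ there is a $K$ with $|K|\le C^me^L$ and $|\mathbb EK(X)-F(\lambda)|\le C^me^{-L/(16T)}\,T|\lambda|$.*

Part (a) follows by balancing bias and variance (Appendix B). Part (b) is proved in Appendix D.

## 5 Estimating the joint frequency distribution

Our main result shows that the histogram does become harder to learn as $m$ grows, and says by how much.

**Theorem 5.1.** *For $m,n\ge1$ and $k\ge2$, let*

$$\Lambda=\log\!\Big(e+k^{1/m}\min\big\{1,\sqrt{k/n}\big\}\Big).$$

*Then*

$$c\min\Big\{1,\sqrt{\tfrac{k}{n\Lambda}}\Big\}\ \le\ R_{\rm ad}(m,k,n)\ \le\ R(m,k,n)\ \le\ C\min\Big\{1,\sqrt{\tfrac{k}{n\Lambda}}\Big\}.$$

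*The upper bound is attained by the algorithm below, which does not use $k$ and takes $O((mn)^{1.01})$ arithmetic operations.*

**Corollary 5.2.** *For $0<\varepsilon\le c$, the total number of samples needed to achieve $\mathbb E\,d_W(\hat H,H)\le\varepsilon$, with or without adaptive allocation, is*

$$\Theta\!\left(\frac{mk}{\varepsilon^2\log(e+\varepsilon k^{1/m})}\right).$$

**Remark 5.3 (dependence on $m$).** Fix $\varepsilon$. For $m\le\log k$ the total cost has order $m^2k/\log k$, which is $m$ times the cost of learning the $m$ one-population histograms separately. For $m\ge\log k$ the empirical histogram is optimal.

**Remark 5.4 (high accuracy).** The gain over the empirical histogram also disappears when $k$ falls to order $n^{m/(m+2)}$. For $m=1$ this is the threshold $n^{1/3}$ of Han et al. (2018).

**Rounding the frequencies.** The algorithm rests on a randomized rounding of a Poisson mean $\lambda$ to the grid $\xi(r)=r(r+1)/\sigma^2$, $r\in\mathbb N$. The rounding error is $\sigma$ times smaller than the sampling noise. Nevertheless, the law of the rounded value can be estimated without bias from a single count.

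**Lemma 5.5 (Rounding).** *For each $\sigma\ge1$ there are probability vectors $Q(\lambda)$ on $\mathbb N$, for $\lambda\ge0$, and signed vectors $K_\sigma(h)$ on $\mathbb N$, for $h\in\mathbb N$, with the following properties.*

1. *If $r\sim Q(\lambda)$, then $\mathbb E|\xi(r)-\lambda|\le2\sqrt\lambda/\sigma$ and $\mathbb E|r-\sigma\sqrt\lambda|\le1$.*
2. *If $X\sim\mathrm{Poi}(\lambda)$, then $\mathbb EK_\sigma(X)=Q(\lambda)$.*
3. *We have $|K_\sigma(h)|\le e^{11\sigma^2}$ for all $h$, and $K_\sigma(0)$ is the point mass at $0$.*

Using this in $m$ coordinates multiplies the noise by $e^{11m\sigma^2}$. Averaging over $k'$ similar elements therefore allows $\sigma^2$ of order $(\log k')/m$. In the algorithm, $\gamma$ is a small absolute constant.

> **Algorithm: estimating the histogram.**
>
> **Input:** $n$ samples from each of $m$ populations. **Output:** a histogram $\hat H$.
>
> 1. From each population take two disjoint batches of independent $\mathrm{Poi}(n/4)$ sizes. Let $X'_x$ and $X_x$ be the two count vectors of element $x$. If $m>\log n$, or if the samples run out, return the empirical histogram.
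> 2. Put $x$ in class $u_x=\lfloor\sqrt{X'_x}\rfloor\in\mathbb N^m$. Let $k_u$ be the size of class $u$ for $u\ne0$, and set $k_0=n$. Let $\sigma_u^2=\max\{1,\gamma(\log k_u)/m\}$.
> 3. For each class with $\sigma=\sigma_u>1$, let $\mathcal B_u=\{r\in\mathbb N^m:|r-\sigma u|\le m\sigma^3\}$, omitting $r=0$ when $u=0$. For $r\in\mathcal B_u$ compute
> $$\hat w(r)=\sum_{x:\,u_x=u}\ \prod_{j=1}^m K_\sigma(X_{xj})_{r_j},$$
> and place $\lfloor\max\{\hat w(r),0\}\rfloor$ points at $\xi(r)=(\xi(r_j))_j$.
> 4. For each class $u\neq0$, delete points or add points at $u^2$ until the class has exactly $k_u$ points.
> 5. Let $\hat G$ be the multiset of all these points. Rescale each coordinate to sum to $1$ and return the result. If a coordinate sums to $0$, add the corresponding unit vector instead.

By property 3, unobserved elements contribute nothing in step 3, so their number is not needed.

*Outline of the proof of Theorem 5.1.* For the upper bound (Appendix C), we show that a class is recovered about as accurately as if it had been sampled $\sigma_u^2$ times more. A counting argument then shows that nearly all elements have $\sigma_u^2\ge c\Lambda$.

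For the lower bound (Appendix D), we store one bit in each frequency $D_j(x)$, in such a way that the count reveals it with advantage only $e^{-C\Lambda}$. The $m$ bits of an element form a random word in one of two cosets of a linear code. The cosets are far apart, so the two histograms are far apart. But distinguishing the cosets requires combining more than $m/10$ of the bits, which reduces the advantage to $e^{-Cm\Lambda}$.

## 6 Discussion

Counting statistics and the histogram react differently to the number of populations. An element that appears many times contributes at most $1$ to a counting statistic. Such elements can be neglected, and the others involve only a few populations at a time. The earthmover distance weighs elements by their mass, so an element shared by all populations must be located in all $m$ coordinates. The logarithmic gain must then be divided among the populations.

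Some questions remain open. Theorem 5.1 shows that equal allocation is optimal up to constants for a given budget, but it does not give the sharp error for every prescribed list of unequal sample sizes. It also says nothing about whether the likelihood heuristic of Raghunathan et al. (2017) is optimal. Finally, we have not optimized constants or run experiments, so the practical value of our estimators is untested.

## References

- Bohman, H. (1960). Approximate Fourier analysis of distribution functions. *Ark. Mat.*
- Charikar, M., Shiragur, K. and Sidford, A. (2019). Efficient profile maximum likelihood for universal symmetric property estimation. *STOC*.
- Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. arXiv:1302.6103.
- Efron, B. and Thisted, R. (1976). Estimating the number of unseen species: how many words did Shakespeare know? *Biometrika*.
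- Fisher, R. A., Corbet, A. S. and Williams, C. B. (1943). The relation between the number of species and the number of individuals in a random sample of an animal population. *J. Anim. Ecol.*
- Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*.
- Gravel, S. (2014). Predicting discovery rates of genomic features. arXiv:1403.3414.
- Han, Y., Jiao, J. and Weissman, T. (2018). Local moment matching. *COLT*.
- Han, Y., Martínez León, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.
- Hao, Y. and Li, P. (2020a). Bessel smoothing and multi-distribution property estimation. *COLT*.
- Hao, Y. and Li, P. (2020b). Optimal prediction of the number of unseen species with multiplicity. *NeurIPS*.
- Hao, Y. and Orlitsky, A. (2019). Unified sample-optimal property estimation in near-linear time. *NeurIPS*.
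- Ma, Y. and Yang, P. (2025). Nonparametric inference on unlabeled histograms. arXiv:2511.05077.
- Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS*.
- Ozarow, L. H. and Wyner, A. D. (1984). Wire-tap channel II. *AT&T Bell Lab. Tech. J.*
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Raghunathan, A., Valiant, G. and Zou, J. (2017). Estimating the unseen from multiple populations. *ICML*.
- Shen, Y., Masoero, L., Schraiber, J. G. and Broderick, T. (2024). Double trouble: predicting new variant counts across two heterogeneous populations. arXiv:2403.02154.
- Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.
- Valiant, G. and Valiant, P. (2016). Instance optimal learning of discrete distributions. *STOC*.
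- Valiant, G. and Valiant, P. (2017). Estimating the unseen: improved estimators for entropy and other properties. *J. ACM*.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*

## A Preliminaries

**Fact 1.** If $X\sim\mathrm{Poi}(\lambda)$, then $\mathbb E|\sqrt X-\sqrt\lambda|^8\le C$. To see this, bound the difference by $|X-\lambda|/\sqrt\lambda$ when $\lambda\ge1$, and by $|X-\lambda|^{1/2}$ otherwise.

**Fact 2.** For $a\ge1$, an $\ell_1$ ball of radius $am$ in $\mathbb R^m$ contains at most $(Ca)^m$ integer points. If $z$ is the center, their number is at most $\sum_{r\in\mathbb Z^m}e^{m-|r-z|/a}$.

**Fact 3.** For complex $\lambda=y^2$, we have $\sum_h|e^{-\lambda}\lambda^h/h!|=e^{|\lambda|-\operatorname{Re}\lambda}=e^{2(\operatorname{Im}y)^2}$.

All our estimators come from the following lemma.

**Lemma A.1.** *Let $f$ be a finite or countable vector of entire functions on $\mathbb C^d$, with $|f(y^2)|\le Me^{\|\operatorname{Im}y\|^2}$ for all $y\in\mathbb C^d$. For $h\in\mathbb N^d$ put $K(h)=h!\,[\lambda^h]\,e^{\lambda_1+\dots+\lambda_d}f(\lambda)$. Then $K(0)=f(0)$, $|K(h)|\le3^dM$, and $\mathbb EK(X)=f(\lambda)$ for $X\sim\mathrm{Poi}(\lambda)$.*

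*Proof.* Only the bound needs an argument. Apply Cauchy's formula on the circles $\lambda_j=h_je^{i\phi_j}$, setting $\lambda_j=0$ when $h_j=0$. On such a circle,

$$\operatorname{Re}\lambda_j+(\operatorname{Im}y_j)^2=h_j-h_j\sin^2(\phi_j/2)\le h_j-h_j\phi_j^2/\pi^2\qquad(|\phi_j|\le\pi).$$

So a coordinate with $h_j=h\ge1$ contributes a factor of at most

$$\frac{h!\,e^h}{h^h}\cdot\frac1{2\pi}\int_{\mathbb R}e^{-h\phi^2/\pi^2}d\phi\le e\sqrt h\cdot\frac{\sqrt\pi}{2\sqrt h}<3.\qquad\blacksquare$$

## B Proof of Theorem 4.1(a)

*Proof of Lemma 4.4.* Write $z=\sqrt{3v/p}$, and let $v_0=\pi^2p/12$ be the value of $v$ at $z=\pi/2$. The series $-\log(\sin z/z)=z^2/6+\cdots$ has nonnegative coefficients and converges for $|z|<\pi$. Hence $-\log S(v)-v$ has nonnegative coefficients, and so do $e^{-v}/S(v)$ and $1/S(v)$.

Let $\Pi$ be the Taylor polynomial of $1/S$ of degree $p$. Then $\sum_\ell|f_\ell|\le|S(v)|\,\Pi(|v|)$ for complex $v$, with equality for $v\ge0$. Since $\Pi(v_0)\le1/S(v_0)=(\pi/2)^{2p}$, we have

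$$\Pi(|v|)\le\max\{|z|,\pi/2\}^{2p}.\tag{2}$$

*Size.* Both $|\sin z|$ and $|\sin z/z|$ are at most $e^{|\operatorname{Im}z|}$. For $\rho=y^2$ we have $z=y\sqrt{3T/p}$, so (2) gives

$$\sum_\ell|f_\ell(y^2)|\le(\pi/2)^{2p}e^{2\sqrt{3pT}\,|\operatorname{Im}y|}\le e^{4pT}e^{(\operatorname{Im}y)^2}.$$

By Lemma A.1, $\sum_\ell|K_\ell(h)|\le3e^{4pT}$. Since $|g_\ell|\le1$, the same bound holds for $|K|$.

*Bias.* Let $\rho=|\lambda|>0$. Define $P_\ell$ in the same way as $g_\ell$, but from $\ell$ independent tokens with label distribution $\lambda/\rho$. Then $|P_\ell|\le1$ and $P_0=0$. By Poisson thinning,

$$F(\lambda)=\sum_{\ell\ge0} e^{-v}\frac{v^\ell}{\ell!}P_\ell .$$

Given $|X|=h\ge\ell$, the mean of $g_\ell(X)$ is $P_\ell$. For $h<\ell$ we have $K_\ell(h)=0$, because $f_\ell$ vanishes to order $\ell$. Hence $\mathbb EK(X)=\sum_{\ell\le p}f_\ell(\rho)P_\ell$. Setting $f_\ell=0$ for $\ell>p$, the bias is at most

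$$\Delta=\sum_{\ell\ge0}\Big|e^{-v}\frac{v^\ell}{\ell!}-f_\ell(\rho)\Big|.$$

If $v\le v_0$, then $0\le f_\ell\le e^{-v}v^\ell/\ell!$. Therefore

$$\Delta=S\cdot(1/S-\Pi)\le S\cdot\frac vp\,(1/S)'=1-z\cot z\le\frac v{v_0}.$$

The first inequality holds coefficient by coefficient. The second holds because $1-z\cot z$ is a series in $z^2$ with nonnegative coefficients and no constant term, and it equals $1$ at $\pi/2$.

If $v>v_0$, then $S\Pi\le1$ by (2), so $\Delta\le2$. In both cases $\Delta\le2v/v_0\le3T|\lambda|/p$. $\blacksquare$

*Proof of Lemma 4.5.* By Fact 3, $F^\circ(y)=F(y^2)$ is entire and satisfies $|F^\circ(y)|\le e^{2T\|\operatorname{Im}y\|^2}$. Let $s_0=1/(8T)$, and let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^m$. For real $w$ put $\Gamma(w)=\mathbb EF^\circ(w+i\sqrt{s_0}Z)$. Then $|\Gamma|\le\mathbb Ee^{\|Z\|^2/4}=2^{m/2}$. For $\operatorname{Re}s>0$ define

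$$\Psi(s,y)=(2\pi s)^{-m/2}\int_{\mathbb R^m}\Gamma(w)\exp\Big(-\sum_j\frac{(y_j-w_j)^2}{2s}\Big)dw .$$

This function is analytic in $s$, entire in $y$, and even in each $y_j$. For real $y$, the mean value property gives

$$\Psi(s_0,y)=\mathbb EF^\circ\big(y+\sqrt{s_0}(Z'+iZ)\big)=F^\circ(y).$$

Taking absolute values in the integral and completing the square gives

$$|\Psi(s,y)|\le\Big(\frac{2|s|}{\operatorname{Re}s}\Big)^{m/2}\exp\Big(\frac{\|\operatorname{Im}y\|^2}{2\operatorname{Re}s}\Big).$$

For $b\in\{s_0/2,1\}$ let

$$F_b(y)=\frac1{2\pi i}\int_{\operatorname{Re}s=b}\Psi(s,y)\,e^{L(s-s_0)}\Big(\frac{s_0}s\Big)^m\frac{ds}{s-s_0}.$$

On both lines, $|s-s_0|\ge|s|/2$ and $s_0\le2b$. Also, $\int(b/|s|)^{1/2}\,|ds|/|s|$ is an absolute constant. It follows that

$$|F_b(y)|\le C^me^{L(b-s_0)}e^{\|\operatorname{Im}y\|^2/(2b)}.\tag{3}$$

The integrand is $O(|s|^{-3/2})$ between the two lines, so the residue theorem gives $F^\circ=F_1-F_{s_0/2}$ on $\mathbb R^m$.

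By evenness, $F_1(y)-F_1(0)=f(y^2)$ for an entire function $f$. By (3) and Lemma A.1, $f$ has an unbiased estimator $K$ with $K(0)=0$ and $|K|\le C^me^L$. We may take its real part. Since $F^\circ(0)=0$, its bias at $\lambda=y^2$ is at most $|F_{s_0/2}(y)-F_{s_0/2}(0)|$.

Let $\delta=C^me^{-L/(16T)}$. By (3) the bias is at most $2\delta$, which suffices when $T\|y\|^2\ge1$. For real $y\neq 0$, the function $\zeta\mapsto F_{s_0/2}(\zeta y/\|y\|)$ is even and is bounded by $e^8\delta$ on the disc $|\zeta|\le T^{-1/2}$. When $T\|y\|^2\le1$, the Schwarz lemma therefore bounds the bias by $2e^8\delta T\|y\|^2$. Finally, $\|y\|^2=|\lambda|$. $\blacksquare$

*Proof of Theorem 4.1(a).* Suppose that $K(0)=0$, that $|K|\le M$, and that the bias for each element is at most $\delta T|\lambda_x|$. The elements are independent and $\sum_x|\lambda_x|=N$. So $\operatorname{Var}\hat U\le M^2\sum_x\mathbb P(X_x\ne0)\le M^2N$, and similarly $\operatorname{Var}U_g\le TN$. As $T\le2t$, the normalized error is at most

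$$2\delta+(M+2)N^{-1/2}.$$

For the first bound, use Lemma 4.4 with $p=\lfloor(\log N)/(16T)\rfloor$, so that $M\le3N^{1/4}$. If $p=0$, then $t/\log N\ge c$ and the prediction $0$ suffices. For the second bound, use Lemma 4.5 with $L=\frac14\log N$. $\blacksquare$

## C Proof of the upper bound in Theorem 5.1

*Proof of Lemma 5.5.* Let $\psi(\theta)=\sqrt2\cos\pi\theta$ and

$$\varphi(z)=\int_{-1/2}^{1/2}\psi(\theta)e^{2\pi iz\theta}d\theta=\frac{2\sqrt2}{\pi}\,\frac{\cos\pi z}{1-4z^2}.$$

The numbers $\varphi(y-a)$, for $a\in\mathbb Z+\frac12$, are the coefficients of $\psi(\theta)e^{2\pi iy\theta}$ in the orthonormal basis $e^{2\pi ia\theta}$. By Parseval's identity,

$$\sum_a|\varphi(y-a)|^2\le e^{2\pi|\operatorname{Im}y|},\tag{4}$$

with equality for real $y$. For real $y$, the weights $\varphi(y-a)^2$ therefore define a random half-integer $a$. Since $\psi(\pm\frac12)=0$, integration by parts and Parseval's identity show that $\mathbb E(a-y)$ is a multiple of $\int\psi\psi'=0$, and that

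$$\mathbb E(a-y)^2=\frac1{4\pi^2}\int\psi'^2=\frac14 .$$

Take $y=\sigma\sqrt\lambda$, and let $Q(\lambda)$ be the law of $r=|a|-\frac12$:

$$Q(\lambda)_r=\varphi(y-r-\tfrac12)^2+\varphi(y+r+\tfrac12)^2 .$$

Then $\mathbb E|r-y|\le1$. The variable $r(r+1)=a^2-\frac14$ is nonnegative with mean $y^2$, so $\mathbb E|r(r+1)-y^2|\le2y^2$. The identity

$$r(r+1)-y^2=(a-y)^2-\tfrac14+2y(a-y)$$

bounds the same quantity by $\frac12+y$. The smaller of these bounds is at most $2y$, which proves property 1.

Each $Q(\lambda)_r$ is even in $y$, and hence entire in $\lambda$. Also $Q(0)$ is the point mass at $0$. By (4), Lemma A.1 applies with $M=e^{\pi^2\sigma^2}$. This gives properties 2 and 3, since $3e^{\pi^2\sigma^2}\le e^{11\sigma^2}$. $\blacksquare$

**Reductions.** We may assume $k\le n\Lambda$ and $k\le n^2$, since otherwise the claimed bound is at least a constant. If $m>\log n$, then $\Lambda\le C$, and the empirical histogram has expected error at most $\sqrt{k/n}$. So assume $m\le\log n$.

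The samples run out with probability at most $me^{-cn}\le C/n$. This is negligible, because $k/\Lambda\ge c$. We may therefore treat all $X'_x$ and $X_x$ as independent $\mathrm{Poi}(\lambda_x)$ vectors, where $\lambda_{xj}=nD_j(x)/4$.

Let $G$ be the multiset of the $\lambda_x$. The differences between the coordinate sums of $\hat G$ and $n/4$ add up, in absolute value, to at most $W(\hat G,G)$. So the normalization in step 5 at most doubles the transport cost, and $d_W(\hat H,H)\le4W(\hat G,G)/(mn)$. It remains to prove

$$\mathbb E\,W(\hat G,G)\le Cm\sqrt{kn/\Lambda}.\tag{5}$$

Write $\sigma_x=\sigma_{u_x}$, $e_x=u_x-\sqrt{\lambda_x}$ and

$$V_x=|\lambda_x-u_x^2|\,\big(1+|e_x|/m\big)+1+|u_x|.$$

Coordinatewise, $u_x^2-\lambda_x=2e_x\sqrt{\lambda_x}+e_x^2$. Fact 1 and the inequalities of Minkowski and Hölder therefore give

$$(\mathbb EV_x^2)^{1/2}\le C\big(m+|\sqrt{\lambda_x}|\big).\tag{6}$$

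**Lemma C.1 (Error given the classes).** *If $\gamma$ is small enough, then*

$$\mathbb E\big[W(\hat G,G)\mid X'\big]\le n^{0.01}\sqrt k+\sum_x\Big(\frac{2|\sqrt{\lambda_x}|}{\sigma_x}+\frac{V_x}{\sigma_x^2}\Big).$$

*Proof.* We transport each class $u$ separately, and write $\sigma=\sigma_u$. If $\sigma=1$, move each $\lambda_x$ to $u^2$, at cost at most $V_x$.

Suppose $\sigma>1$. Draw $r_x$ with independent coordinates $r_{xj}\sim Q(\lambda_{xj})$. Send $\lambda_x$ to $\xi(r_x)$ if $|r_x-\sigma u|\le m\sigma^3$, and to $u^2$ otherwise. Since $\mathbb E|r_x-\sigma u|\le m+\sigma|e_x|$, the second case has probability at most $(1+|e_x|/m)/\sigma^2$. The expected cost for $x$ is thus at most

$$\frac{2|\sqrt{\lambda_x}|}\sigma+\frac{|\lambda_x-u^2|\,(1+|e_x|/m)}{\sigma^2}.$$

Averaged over the $r_x$, this plan produces a measure with mass $w(r)=\sum_{x:u_x=u}\mathbb P(r_x=r)$ at $\xi(r)$ for each $r\in\mathcal B_u$, and its remaining mass at $u^2$.

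By Lemma 5.5, $\hat w(r)$ is an unbiased estimator of $w(r)$. Its standard deviation is at most $e^{11m\sigma^2}\sqrt{k'}$, where $k'$ is the true size of the class. Taking positive parts and rounding down leaves an $\ell_1$ error of at most $|\hat w-w|+\#\mathcal B_u$. The deletions in step 4 at most double this error, because $|w|\le k_u$ for $u\neq0$.

Route the discrepancy through $u^2$. For $r=\sigma u+b\in\mathcal B_u$ we have, coordinatewise, $\xi(r)-u^2=(2\sigma ub+b^2+\sigma u+b)/\sigma^2$. So each unit of discrepancy costs at most $Cm^2\sigma^4(1+|u|)$. By Fact 2, $\#\mathcal B_u\le(C\sigma^3)^m$. The expected cost of this second step is therefore at most

$$(1+|u|)\,e^{Cm\sigma^2}\sqrt{k'}=(1+|u|)\,k_u^{C\gamma}\sqrt{k'}.$$

Choose $\gamma$ so that $C\gamma\le0.01$. For $u=0$ the cost is at most $n^{0.01}\sqrt k$. For $u\ne0$ it is at most $(1+|u|)k_u^{0.51}\le k_u(1+|u|)/\sigma^2$, which accounts for the remaining terms of $V_x$. $\blacksquare$

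**Lemma C.2 (Most classes are large).** *There is an absolute $c_1>0$ such that the expected number of elements with $\sigma_x^2<c_1\Lambda$ is at most $2k/\Lambda^2$.*

*Proof.* Let $\mu=\max\{1,n/k\}$ and $A=k^{1/m}/\sqrt\mu$, so that $\Lambda=\log(e+A)$. Let $A_0$ be a large constant. If $A\le A_0$, there are no such elements when $c_1$ is small, because $\sigma_x\ge1$.

Suppose $A>A_0$. Every class with $k_u\ge A^{m/2}$ has $\sigma_u^2\ge\frac\gamma2\log A\ge c_1\Lambda$. This includes class $0$, because $n\ge\sqrt k\ge A^{m/2}$.

Since $\sum_x\mathbb E\|u_x\|^2\le mn\le mk\mu$, the expected number of elements with $\|u_x\|^2>m\mu\Lambda^2$ is at most $k/\Lambda^2$. All other elements have $|u_x|\le m\Lambda\sqrt\mu$. By Fact 2 they lie in at most $(C\Lambda\sqrt\mu)^m$ classes. Those of these classes with $k_u<A^{m/2}$ contain at most

$$\big(C\Lambda\sqrt{\mu A}\big)^m=k\big(C\Lambda/\sqrt A\big)^m\le k/\Lambda^2$$

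elements in total, provided $A_0$ is large enough. $\blacksquare$

**Proof of (5).** We have $\sum_x|\sqrt{\lambda_x}|\le m\sqrt{kn}$ and $\sum_x|\sqrt{\lambda_x}|^2\le m^2n$. By (6), the elements with $\sigma_x^2\ge c_1\Lambda$ contribute at most

$$Cm\sqrt{kn/\Lambda}+Cmk/\Lambda$$

to the expectation of the sum in Lemma C.1. By the Cauchy–Schwarz inequality, (6) and Lemma C.2, the other elements contribute at most

$$C\sqrt{k/\Lambda^2}\cdot m\sqrt{k+n}\le Cm\,\frac{k+\sqrt{kn}}\Lambda .$$

Now $k/\Lambda\le\sqrt{kn/\Lambda}$, because $k\le n\Lambda$. Also $n^{0.01}\sqrt k\le C\sqrt{kn/\Lambda}$, because $\Lambda\le\log(e+n^2)$. This proves (5).

**Running time.** Only step 3 needs comment, and it runs only when $m\le\log n$. We have

$$K_\sigma(h)_r=\sum_{l\le h}\frac{h!}{(h-l)!}\,[\lambda^l]Q(\lambda)_r .$$

The function $Q(\lambda)_r$ is $\sin^2(\pi\sigma\sqrt\lambda)$ times a rational function of $\lambda$ of bounded degree. Its coefficients therefore satisfy a short recurrence, and one value of $K_\sigma$ costs $O(h+1)$ operations. Each pair of an observed element and a population needs $O(m\sigma^3)$ values, for a total cost of $n\,\mathrm{polylog}(n)$. The products then cost $m\,\#\mathcal B_u\le(mn)^{0.01}$ operations for each of at most $mn$ observed elements. $\blacksquare$

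## D Proof of the lower bounds

### D.1 Hiding a bit

**Lemma D.1 (One population).** *For each integer $B\ge1$ there are symmetric distributions $\alpha_0$ and $\alpha_1$, supported on the even and the odd integers of $[-B,B]$ respectively, with fourth moments at most $C$ and with the following property. For every integer $u$, the laws of $\mathrm{Poi}((u+Z)^2/B)$ under $Z\sim\alpha_0$ and under $Z\sim\alpha_1$ are within total variation distance $\delta=\min\{1,Ce^{-B/5}\}$.*

*Proof.* On its support, let $\alpha_b$ be proportional to

$$\omega(z)=\Big(\frac{\sin(\pi z/12)}{\pi z/12}\Big)^6e^{-z^2/B}.$$

The moment bound holds because $\omega(0),\omega(1)\ge c$ and $\omega(z)\le Cz^{-6}$.

For a test function $|f|\le1$, let $F(z)=\mathbb Ef(\mathrm{Poi}((u+z)^2/B))$. By Fact 3, $F$ extends to an entire function with $|F(z)|\le e^{2(\operatorname{Im}z)^2/B}$.

The sum $\sum_{z\in\mathbb Z}(-1)^z\omega(z)F(z)$ is the sum of the residues of $\pi\omega(z)F(z)/\sin\pi z$. Compute it by integrating along the lines $\operatorname{Im}z=\pm B/4$; the Gaussian factor justifies closing the contour. On these lines,

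$$|\omega(z)|\le e^{\pi B/8+B/16-(\operatorname{Re}z)^2/B},\qquad|F(z)|\le e^{B/8},\qquad|\sin\pi z|\ge ce^{\pi B/4}.$$

So the sum has modulus at most $C\sqrt B\,e^{-(\pi/8-3/16)B}\le Ce^{-B/5}$. The terms with $|z|>B$ contribute at most $Ce^{-B}$. Taking $f=1$ shows that the two normalizing constants differ by at most $Ce^{-B/5}$. Both are at least $c$, and the claim follows. $\blacksquare$

**Lemma D.2 (The code).** *For every $m\ge1$ there are a linear code $\mathcal C\subseteq\mathbb F_2^m$ and a word $v$ such that all words of $v+\mathcal C$, and all nonzero words of $\mathcal C^\perp$, have weight greater than $m/10$.*

*Proof.* This is the Gilbert–Varshamov argument. A Hamming ball of radius $m/10$ has fewer than $2^{m/2}$ words. So for every linear code of dimension at most $m/2$, some word is at distance greater than $m/10$ from it. Adjoining such words one at a time builds $\mathcal C^\perp$, of dimension $\lceil m/2\rceil$. Its dual $\mathcal C$ has dimension at most $m/2$, so $v$ exists. $\blacksquare$

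Given a center $u\in\mathbb N^m$ and a bit $\theta$, we generate an element as follows:

$$b\sim\mathrm{Unif}(\theta v+\mathcal C),\qquad Z_j\sim\alpha_{b_j}\ \text{independently},\qquad\lambda=(u+Z)^2/B,\qquad X\sim\mathrm{Poi}(\lambda).\tag{7}$$

**Lemma D.3 (Many populations).** *Let $\mathcal J$ be a set of at most $m/20$ coordinates. The laws of $(X,(\lambda_j)_{j\in\mathcal J})$ under $\theta=0$ and $\theta=1$ are within total variation distance $2^m\delta^{m/20}$.*

*Proof.* Given $b$, write the law of the observation in coordinate $j$ as $\bar P_j+(-1)^{b_j}\Delta_j$. Here $\bar P_j$ is a probability vector and $|\Delta_j|\le1$. For $j\notin\mathcal J$ we have $|\Delta_j|\le\delta$. Expanding the product and averaging over $b$ gives

$$\sum_{a\in\mathcal C^\perp}(-1)^{\theta\langle a,v\rangle}\bigotimes_{j:\,a_j=1}\Delta_j\ \otimes\bigotimes_{j:\,a_j=0}\bar P_j .$$

The term $a=0$ does not depend on $\theta$. Every other term has more than $m/20$ factors of norm at most $\delta$. $\blacksquare$

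### D.2 The lower bound in Theorem 5.1

Assume first that $k\ge k_*$. The constants $C_1$, $I_0$ and $k_*$ are chosen large, in this order, with $I_0$ an integer. Put

$$B=\lceil C_1\Lambda\rceil,\qquad I=\max\big\{I_0,\big\lceil\sqrt{80nB/k}\,\big\rceil\big\}.$$

It suffices to prove $R_{\rm ad}\ge c/I$.

**The prior.** Let $\mathcal U\subseteq\{I,\dots,2I\}^m$ be a maximal set with pairwise $\ell_1$ distances greater than $3mB$. By Fact 2, $\#\mathcal U\ge\max\{1,(I/(CB))^m\}$. Assign the $k$ elements to centers $u_x\in\mathcal U$ as evenly as possible. Since $I\ge\sqrt{n/k}$, each center receives at most $(CBe^\Lambda)^m$ elements.

Give each center an independent uniform bit $\theta_u$. Given these bits, generate the elements independently by (7). Put

$$S_j=\sum_x\lambda_{xj},\qquad s_j=\sum_x\frac{u_{xj}^2}{B}\in\Big[\frac{kI^2}B,\frac{4kI^2}B\Big].$$

Let $D_j(x)=\lambda_{xj}/S_j$, with $D_j$ a fixed distribution if $S_j=0$. Let $H$ be the histogram of $D_1,\dots,D_m$, and let $G$ be the multiset of the vectors $(\lambda_{xj}/s_j)_j$.

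**Step 1: the bits stay hidden.** Consider an observer who has independent randomness, sees all the counts $X_{xj}$, and may adaptively request up to $m/20$ entire columns $(\lambda_{xj})_x$.

Split any event in the observer's transcript according to the final set $\mathcal J$ of requested columns. Each piece is determined by the randomness, the counts and the columns in $\mathcal J$. Apply Lemma D.3 to each element at center $u$, and sum over the at most $2^m$ sets $\mathcal J$. The transcripts under $\theta_u=0$ and $\theta_u=1$ are then within total variation distance

$$2^m\,(CBe^\Lambda)^m\,2^m\delta^{m/20}\le\big(CBe^{\Lambda-B/100}\big)^m\le\tfrac12 .$$

Let $(\theta,Z)$ and $(\theta',Z')$ be conditionally independent draws from the posterior given the transcript. If $q$ is the posterior probability that $\theta_u=1$, then

$$\mathbb P(\theta_u\ne\theta'_u)=2\,\mathbb E\,q(1-q)\ge\mathbb E\min\{q,1-q\}\ge\tfrac14 .$$

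**Step 2: different bits give distant histograms.** Call coordinate $j$ of element $x$ *bad* if $|Z_{xj}|>I/2$, and let $\beta_x$ be the number of bad coordinates. Then $\mathbb E\beta_x\le Cm/I^4\le m/80$. We claim that, if $\theta_{u_x}\ne\theta'_{u_x}$, the distance from $\lambda_x$ to the origin and to every $\lambda'_{x'}$ is at least

$$\frac I{2B}\Big(\frac m{10}-\beta_x\Big).\tag{8}$$

In a coordinate that is not bad, $i=u_{xj}+Z_{xj}\ge I/2$. Hence $|i^2-i'^2|\ge\frac I2|i-i'|$ for every $i'\ge0$. This settles the origin.

If $x'$ has the same center as $x$, the two words lie in different cosets. So the integers $|u_{xj}+Z_{xj}|$ and $|u_{xj}+Z'_{x'j}|$ have different parities in more than $m/10$ coordinates, which gives (8).

If $x'$ has another center, then $mI>3mB$. In that case no coordinate is bad and all the integers involved are positive. The two integer vectors are more than $3mB-2mB\ge m$ apart, which again gives (8).

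Every point of $G$ must be moved to a point of $G'$ or to the origin. Therefore

$$\mathbb E\,d_W(G,G')\ge\frac1{2m}\cdot\frac B{4kI^2}\cdot k\cdot\frac I{2B}\Big(\frac m{40}-\frac m{80}\Big)=\frac1{1280\,I}.$$

By the triangle inequality, any estimate $\hat H$ made by the observer satisfies

$$\mathbb E\,d_W(\hat H,G)\ge\frac1{2560\,I}.\tag{9}$$

**Step 3: the observer can simulate an adaptive algorithm.** We have $B(S_j-s_j)=\sum_x(2u_{xj}Z_{xj}+Z_{xj}^2)$. Given the words, the $Z_{xj}$ are independent and symmetric, with bounded fourth moments. Writing $M_j=\sum_xX_{xj}$, we obtain

$$\mathbb E\Big(\frac{S_j}{s_j}-1\Big)^2\le\frac C{kI^2}+\frac C{I^4},\qquad\mathbb E\Big(\frac{M_j}{s_j}-1\Big)^2\le\frac{CB}{kI^2}+\frac C{I^4}.\tag{10}$$

Given $\lambda$ and $M_j$, the $M_j$ tokens of population $j$, in random order, are independent draws from $D_j$. The observer feeds them to the algorithm on demand. If they run out, the observer requests column $j$ and samples from $D_j$ directly. If this would take more than $m/20$ columns, the observer gives up and outputs an arbitrary histogram.

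The algorithm takes more than $40n$ samples from fewer than $m/40$ populations. So the observer gives up only if $M_j<40n\le s_j/2$ for more than $m/40$ populations. By (10) and Markov's inequality, this has probability at most $CB/(kI^2)+C/I^4$.

Also $d_W(G,H)\le\frac1{2m}\sum_j|S_j/s_j-1|$. Combining these facts with (9) and (10),

$$R_{\rm ad}\ge\frac1{2560\,I}-C\Big(\frac1{I\sqrt k}+\frac1{I^2}+\frac B{kI^2}\Big).$$

Since $B\le C\log(e+k)$, this is at least $1/(5120\,I)$ when $I_0$ and $k_*$ are large.

**Small domains.** For $2\le k<k_*$ it suffices to prove $R_{\rm ad}\ge c/\sqrt n$. Let $D_j=(\frac14\pm\eta,\frac34\mp\eta)$, with independent uniform signs and $\eta=c/\sqrt n$. For small $c$, any guess of the $j$th sign from $4n$ samples of $D_j$, and arbitrarily many samples of the other populations, errs with probability at least $0.4$. The algorithm takes more than $4n$ samples from fewer than $m/4$ populations. So guesses based on its output are wrong for at least $0.15m$ signs in expectation.

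Guess each sign by choosing the candidate nearer to the $j$th coordinate projection of $\hat H$. The two candidates are $2\eta$ apart, so a wrong guess means that this projection has error at least $\eta$. Since $d_W$ is at least the average error of the $m$ projections, $R_{\rm ad}\ge0.15\eta$. $\blacksquare$

*Proof of Corollary 5.2.* Let $L=\log(e+\varepsilon k^{1/m})$ and write $n=\beta k/(\varepsilon^2L)$. Then $|\Lambda-L|\le\frac12\log L+\frac12|\log\beta|$. Since $\Lambda,L\ge1$, it follows that $k/(n\Lambda)$ is within a factor $2+|\log\beta|$ of $\varepsilon^2/\beta$. By Theorem 5.1, the risk is below $\varepsilon$ when $\beta$ is a large constant, and above $\varepsilon$ when $\beta$ is a small constant. $\blacksquare$

### D.3 Proof of Theorem 4.1(b)

Choose large integer constants $I$ and $C_2$, and then a large $t_0$. Since $N\ge e^{t_0}$, terms that are $o(1)$ as $N\to\infty$ can be made as small as we wish.

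Adding populations with $n_j=0$ shows that $\mathcal E$ is nondecreasing in $m$. So we may take

$$m=\Big\lceil\frac{1200\,C_2\log N}t\Big\rceil,\qquad n_j=n=\frac Nm,\qquad t_j=t,\qquad B=\Big\lfloor\frac t{C_2}\Big\rfloor,\qquad k=\Big\lceil\frac{4nB}{I^2}\Big\rceil.$$

Generate $k$ elements by (7), with the single center $(I,\dots,I)$ and one uniform bit $\theta$. Define $S_j$ and $D_j$ as before, and let $s=kI^2/B\in[4n,5n]$. Given $\theta$, the ratio $S_j/s$ has mean $1+O(I^{-2})$ and variance $O(1/k)$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$,

$$|S_j/s-1|\le C/I^2\quad\text{for all }j.\tag{11}$$

*The observed sample does not reveal $\theta$.* By Lemma D.3, the counts generated in (7) under the two values of $\theta$ are within total variation distance

$$k\,2^m\delta^{m/20}\le N^2e^{-mB/200}\le1/N .$$

By (11), with probability $1-o(1)$ these counts contain enough tokens to supply $\mathrm{Poi}(n)$ draws from every $D_j$. So any guess of $\theta$ from the observed sample errs with probability at least $0.4$. Thresholding a predictor at $k/2$ gives such a guess. Hence every predictor satisfies $\mathbb E|\hat U-\theta k|\ge k/5$.

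*The future sample does reveal $\theta$.* Let $\kappa=tn/(Bs)\ge C_2/5$. The count $Y_{xj}$ is Poisson with mean $\kappa(s/S_j)(I+Z_{xj})^2$. Let $\hat\imath_{xj}$ be the integer nearest to $\sqrt{Y_{xj}/\kappa}$.

Suppose that (11) holds and $|Z_{xj}|\le I/2$. By Fact 1, $\sqrt{Y_{xj}/\kappa}$ then differs from $I+Z_{xj}$ by at most $C/\sqrt\kappa+C/I$ in conditional mean. So, for large $I$, $C_2$ and $t_0$,

$$\mathbb P\big(\hat\imath_{xj}=I+Z_{xj}>0\big)\ge1-\tfrac1{1000}.$$

Define $g(X,Y)=1$ if $Y\ne0$ and the word $(\hat\imath_j-I\bmod2)_j$ is at Hamming distance greater than $m/20$ from $\mathcal C$. Otherwise let $g=0$.

By Markov's inequality, with probability at least $49/50$ the decoding of a given element fails in at most $m/20$ coordinates. In that case $g=\theta$, by Lemma D.2. Thus $\mathbb E|U_g-\theta k|\le k/50$, and

$$\mathbb E|\hat U-U_g|\ge\frac k6\ge c\,\frac{tN}m\ge c\,tN\cdot\frac t{\log N}.\qquad\blacksquare$$
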